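\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\jj}{\mathbf j}
\newcommand{\HS}{{\rm HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[RANDOM QUATERNION MATRICES WITH A NON-REAL MEAN]
{ON THE OUTLYING EIGENVALUES OF LARGE RANDOM QUATERNION MATRICES WITH A NON-REAL MEAN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yin, Bai and Hu (2013) showed that the largest eigenvalue of a normalized quaternion
Wigner matrix has a finite limit only if the entries above the diagonal have a real mean.
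In this paper, we ask what the spectrum outside the semicircle looks like when the mean
has an imaginary part of length $b>0$. The entries above the diagonal are iid with
variance one and finite fourth moment, and the diagonal entries are iid with finite
variance. We prove that the number of eigenvalues above a fixed $x>2$ is
$\frac{b}{2\pi}(x-\sqrt{x^2-4})\sqrt n$, up to an error bounded in probability, and we
find the joint limit law of the eigenvalues near $x$. It is the spectrum of an
equally spaced diagonal matrix perturbed by an infinite Gaussian matrix, and it depends
only on the mean and the covariance of the entries. For complex entries, and for isotropic
quaternion entries, it is Dyson's Brownian motion started from the integers and stopped at
an explicit finite time. Eigenvalues of index $o(\sqrt n)$ have Gaussian fluctuations.
\end{abstract}
\maketitle

\section{Introduction}

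Random Hermitian matrices entered physics as models for energy levels too complicated to
compute. Dyson \cite{Dy3} showed that the symmetries of the system decide whether the
entries should be real, complex or quaternion. The three classes behave quite differently
when the entries have a common mean. A real mean adds essentially a matrix of rank one. In
the complex and quaternion classes the mean $\mu$ may be non-real. It then appears as $\mu$
above the diagonal and as $\bar\mu$ below it, and the added matrix is far from having
bounded rank. The Hermitian adjacency matrix of a biased random tournament is a natural
example. This paper describes the effect of such a mean on the spectrum outside the
semicircle.

We first fix the notation for quaternions. We regard $\mathbb C$ as a subfield of the
quaternions $\mathbb H$ and write each $z\in\mathbb H$ as
$$z=z^++z^-\jj,\qquad z^\pm\in\mathbb C,\qquad \jj^2=-1,\qquad \jj i=-i\jj .$$
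Then $\bar z=\overline{z^+}-z^-\jj$ and $|z|^2=|z^+|^2+|z^-|^2$, and the norm is
multiplicative. The Euclidean inner product is $\langle z,z'\rangle=\re(\bar zz')$. A
quaternion matrix $(x_{pq})$ is self-dual Hermitian, or simply Hermitian, if
$x_{qp}=\bar x_{pq}$.

\begin{remark}
An $n\times n$ Hermitian quaternion matrix is represented by a $2n\times 2n$ complex
Hermitian matrix whose eigenvalues come in equal pairs \cite{Zh}. We count each pair once.
Through this representation, Weyl's inequalities and the additivity of inertia under Schur
complements hold as usual. Complex Hermitian matrices are a special case, with their usual
eigenvalues.
\end{remark}

Bai and Yin \cite{BY} characterized the Wigner matrices whose largest eigenvalue converges,
and Yin, Bai and Hu \cite{YBH} did the same for quaternion matrices. One of the conditions
in \cite{YBH} is that the three imaginary coordinates of the mean vanish. Its necessity is
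proved, as in the complex case \cite{BS}, with the eigenvectors of the skew-symmetric
matrix having ones above the diagonal, whose eigenvalues are given by cotangents. That argument
shows that the largest eigenvalue diverges, but it does not describe the eigenvalues that
leave the semicircle. For imaginary means of order $n^{-1/2}$, which create a bounded
number of outliers, the transition was studied by Katsevich and Meshcheriakov \cite{KM} and
by Kunisky, Spielman and Yu \cite{KSY}. For biased orientations of random graphs, Mohar
\cite{Mo} recently proved the semicircle law and found the first order of each eigenvalue
of fixed index.

The fluctuations of outliers are well understood for perturbations of bounded rank; see
F\"uredi and Koml\'os \cite{FK} and later \cite{CDF,BGM,RS,KY}. Less is known when the rank
$r$ grows. P\'ech\'e \cite{Pe} treated Gaussian unitary matrices with a spike of growing
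multiplicity. Huang \cite{Hu} located the outliers of bounded perturbations to precision
about $\sqrt{r/n}$, for invariant ensembles and under a logarithmic Sobolev inequality, and
left their joint law open \cite[Remark 2.5]{Hu}. First-order results for large rank are
also given in \cite{ABK}.

A fixed non-real mean turns out to be a critical perturbation. It creates order $\sqrt n$
outliers. Near any point beyond the edge their spacing has order $n^{-1/2}$, which is also
the size of the fluctuation of a single outlier. So they neither decouple nor reach local
equilibrium. In the complex case we obtain in the limit Dyson's Brownian motion \cite{Dy}
from equidistant points. That process was computed by Guhr and Papenbrock \cite{GP},
Johansson \cite{Jo} and Katori and Tanemura \cite{KT}, starting from Gaussian models with
the equidistant points built in. Here it arises from iid entries with four moments. In the
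quaternion case the limit also remembers how the covariance of the entries is placed
relative to the direction of the mean.

\section{Main theorems}

Let $H_n=(x_{pq})$ be an $n\times n$ Hermitian quaternion matrix whose entries on and above
the diagonal are independent. The entries above the diagonal have one fixed law, and the
diagonal entries have another. We assume:
\begin{equation}\label{con}
\begin{split}
({\rm i})\quad&\E x_{11}^2<\infty,\\
({\rm ii})\quad&\mu=\E x_{12}\ \text{is not real},\\
({\rm iii})\quad&\E|\xi|^2=1,\quad\text{where }\xi=x_{12}-\mu,\\
({\rm iv})\quad&\E|x_{12}|^4<\infty .
\end{split}
\end{equation}
Conjugating all entries by one unit quaternion does not change the eigenvalues. We may
therefore assume throughout that
$$\mu=a+bi=|\mu|e^{i\phi},\qquad b>0,\quad 0<\phi<\pi .$$
Let $s_1\ge\dots\ge s_n$ be the eigenvalues of $Q_n=H_n/\sqrt n$. Put
$\phi_k=\phi+(k-1)\pi$ and
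\begin{equation}\label{gamma}
\alpha_k=\frac{\phi_k}{n},\qquad \theta_k=\frac{b}{\sqrt n}\cot\alpha_k,\qquad
\gamma_k=\theta_k+\frac1{\theta_k}+\frac{\E x_{11}-a}{\sqrt n},
\end{equation}
where $\gamma_k$ is used only when $\theta_k>1$. For $x>2$, let
$m(x)=\frac12(x-\sqrt{x^2-4})$ be the solution in $(0,1)$ of $m+1/m=x$. If
$k/\sqrt n\to bt/\pi$ with $0<t<1$, then $1/\theta_k\to t$ and $\gamma_k\to t+1/t$.

We now define the limit. Let $\Phi$ be the linear map $z\mapsto\E(\xi z\bar\xi)$ on the
three-dimensional space of imaginary quaternions. It has norm at most one, and its
transpose $\Phi^T$ is $z\mapsto \E(\bar\xi z\xi)$. For $x\ne y$ in $[0,1]$ define
$$\Phi_1(x,y)=\begin{cases}\Phi,&x<y,\\ \Phi^T,&x>y,\end{cases}\qquad
\Phi_{r+1}(x,y)=\int_0^1\Phi_1(x,z)\Phi_r(z,y)\,dz .$$
For $0<t<1$ define the nonnegative symmetric functions
\begin{equation}\label{h}
h_\pm(x,y)=\frac12\sum_{r\ge1}t^{2r-2}\bigl(1\pm\langle i,\Phi_r(x,y)i\rangle\bigr),
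\end{equation}
and let $\widehat h_\pm(j,l)=\int_0^1\!\int_0^1e^{2\pi i(jx+ly)}h_\pm(x,y)\,dx\,dy$. Let
$g=g^++g^-\jj$ be the Hermitian matrix indexed by $\mathbb Z$ in which $g^+$ and $g^-$ are
independent centered complex Gaussian arrays, $g^+$ is Hermitian, $g^-$ is antisymmetric,
and
\begin{equation}\label{g}
\begin{split}
\E g^+_{jl}\overline{g^+_{j'l'}}&=\widehat h_+(j-j',l'-l),\qquad\qquad \E g^-_{jl}g^-_{j'l'}=0,\\
\E g^-_{jl}\overline{g^-_{j'l'}}&=\widehat h_-(j-j',l-l')-\widehat h_-(j-l',l-j').
\end{split}
\end{equation}
The existence of $g$ is part of Lemma \ref{limit}. Put $\kappa=bt^2/\pi$, and let
$\lambda^{(L)}_{-L}\le\dots\le\lambda^{(L)}_L$ be the eigenvalues of
$$\bigl(j\delta_{jl}-\kappa g_{jl}\bigr)_{|j|,|l|\le L}.$$

\begin{thm}\label{th1}
Let $0<t<1$. For each $j\in\mathbb Z$, $\lambda_j^{(L)}$ converges in probability as
$L\to\infty$ to a finite random variable $\lambda_j$. The law of $\lambda_j-j$ does not
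depend on $j$, is symmetric, and has finite variance. As $t\downarrow0$,
$\lambda_0/\kappa$ converges in law to $N(0,\E|\xi^+|^2)$.
\end{thm}

The main result is the following.

\begin{thm}\label{th2}
Suppose that \eqref{con} holds and that $k=k_n$ satisfies $k/\sqrt n\to bt/\pi$ with
$0<t<1$. Then, in the sense of finite-dimensional distributions,
$$\bigl(\sqrt n\,(s_{k+j}-\gamma_k)\bigr)_{j\in\mathbb Z}\ \longrightarrow\
\Bigl(-\frac{1-t^2}{\kappa}\,\lambda_j\Bigr)_{j\in\mathbb Z}.$$
\end{thm}

Further out in the spectrum the interaction disappears.

\begin{thm}\label{th3}
Suppose that \eqref{con} holds. The following limits hold in the sense of
finite-dimensional distributions.
\begin{enumerate}
\item If $k\to\infty$ and $k=o(\sqrt n)$, then the variables
$\sqrt n(s_{k+j}-\gamma_{k+j})$, $j\in\mathbb Z$, converge to independent
$N(0,\E|\xi^+|^2)$ variables.
\item The sequence $(\sqrt n(s_k-\gamma_k))_{k\ge1}$ converges to a centered Gaussian
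sequence with covariance
$$\delta_{kl}\,\E|\xi^+|^2+2\re\Bigl(\E(\xi^+)^2\int_0^1(1-x)e^{-2i(\phi_k+\phi_l)x}\,dx\Bigr).$$
\end{enumerate}
\end{thm}

The first corollary counts the outliers and shows that the threshold $b/\pi$ is exact.

\begin{cor}\label{c1}
Suppose that \eqref{con} holds. For each fixed $x>2$, the difference
$$\#\{k:s_k>x\}-\frac b\pi\,m(x)\sqrt n$$
is bounded in probability. If $\liminf k/\sqrt n\ge b/\pi$ and $k=o(n)$, then $s_k\to2$ in
probability.
\end{cor}

The second identifies the limit in the two classical cases. By Dyson's Brownian motion we
mean the system $dX_j=dB_j+\frac\beta2\sum_{l\ne j}(X_j-X_l)^{-1}ds$.

\begin{cor}\label{c2}
Let $0<t<1$ and
$$\tau=\frac{b^2t^4}{\pi^2(1-t^2)} .$$
Suppose that $\xi$ is complex-valued, and put $\beta=2$; or suppose that its four real
coordinates are uncorrelated with equal variances, and put $\beta=4$. Then $(\lambda_j)$ is
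the limit in law, as $L\to\infty$, of Dyson's Brownian motion started from
$\{-L,\dots,L\}$ and observed at time $2\tau/\beta$. In the complex case the points
$\lambda_j$ form the determinantal process with kernel
\begin{equation}\label{kernel}
\frac1\pi\re\sum_{\nu\in\mathbb Z}e^{-2\pi^2\tau\nu(\nu-1)}
\frac{e^{\pi i(y+(2\nu-1)x)}}{2\pi\tau\nu+i(y-x)},
\end{equation}
and this process converges to the sine process as $t\uparrow1$.
\end{cor}

Thus the outliers of one complex Wigner matrix display the whole passage from the integer
lattice to the sine process, as the point $t+1/t$ moves from infinity down to $2$. This
holds even when $\xi$ is real, or purely imaginary as for tournaments.

\begin{remark}
If $\re\xi$ is uncorrelated with the other coordinates of $\xi$, then $\Phi=\Phi^T$ and
$$h_\pm=\frac12\Bigl(\frac1{1-t^2}\pm\bigl\langle i,\Phi(1-t^2\Phi)^{-1}i\bigr\rangle\Bigr)$$
are constants. The entries of $g$ on and above the diagonal are then independent. The
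unitary case is $h_-=0$ and the symplectic case is $h_+=h_-$. If $\xi^+=0$, then
$h_+=t^2/(1-t^4)$ and $h_-=1/(1-t^4)$. The last assertion of Theorem \ref{th1} shows that,
for the same $b$, two laws with different values of $\E|\xi^+|^2$ give different limits for
all small $t$. Third and fourth moments do not enter the limit.
\end{remark}

\begin{remark}
The sine process in Corollary \ref{c2} is an iterated limit, first in $n$ and then in $t$.
We do not treat fluctuations at the edge $t=1$ itself, and we do not claim that the moment
conditions are necessary.
\end{remark}

In Section 3 we express the number of outliers as the inertia of an almost equally spaced
diagonal matrix plus an almost Gaussian matrix. In Section 4 we reduce this inertia to a
window of fixed size. The theorems are proved in Section 5. We write $\|\cdot\|$ for the
operator norm, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, and $n_-$ for the number of
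negative eigenvalues. A scalar added to a matrix stands for a multiple of the identity.

\section{Gaussian approximation of the resolvent}

Throughout this section $k\ge1$ and $k/\sqrt n\to bt/\pi$ with $0\le t<1$. We fix
$t'\in(t,1)$ and $\rho\in(1,1/t')$, and write $t_n=1/\theta_k$. We take $n$ so large that
$0<t_n<t'$. Note that $t_n\le Ck/\sqrt n$.

\subsection{Truncation and the mean matrix}
We use the sufficiency part of \cite[Theorem 2.2]{YBH}: under (i), (iii) and (iv), the
extreme eigenvalues of $Q_n-\E Q_n$ tend to $\pm2$.

Replace by zero the entries of $H_n-\E H_n$ whose norm exceeds $\sqrt n/4$. By (i) and
(iv), nothing is changed with probability tending to one. The truncated entries have mean
$O(n^{-3/2})$ and variance $1-O(n^{-1})$ off the diagonal, and mean $O(n^{-1/2})$ on it.
Center them, and rescale the matrix so that the off-diagonal variance is $1/n$. The
resulting matrix $W=(w_{pq})$ satisfies $\|W-(Q_n-\E Q_n)\|=O(1/n)$ with probability
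tending to one. Its entries are centered and bounded by one. Hence, for $p\ne q$,
\begin{equation}\label{mom}
\begin{gathered}
\E|w_{pq}|^2=n^{-1},\qquad \E|w_{pq}|^3\le Cn^{-3/2},\qquad
\E|w_{pq}|^\nu\le Cn^{-2}\quad(\nu\ge4),\\
\E|w_{pp}|^\nu\le Cn^{-1}\quad(\nu\ge2).
\end{gathered}
\end{equation}
The covariance of $\sqrt n\,w_{12}$ tends to that of $\xi$. The event
$\Omega=\{\|W\|\le\rho+1/\rho\}$ has probability tending to one.

Subtracting a multiple of the identity, we may assume $\E x_{11}=a$. Put $D=\E Q_n$. Its
diagonalization is known (see \cite[Lemma 2.7]{BS} and \cite[Lemma 1]{Mo}), and is short.
If $z^n=\bar\mu/\mu$, then
$$\bar\mu\sum_{q=1}^{p-1}z^q+az^p+\mu\sum_{q=p+1}^{n}z^q=ib\,\frac{1+z}{1-z}\,z^p .$$
So the vector $u_l$ with coordinates $u_l(p)=n^{-1/2}e^{-2ip\alpha_l}$ satisfies
$Du_l=\theta_lu_l$. Here $\alpha_l$ and $\theta_l$ are defined for all $l\in\mathbb Z$, and
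any $n$ consecutive $u_l$ form an orthonormal basis. If one eigenvalue of $D$ is zero, we
replace it by $n^{-2}$. By Weyl's inequality, it suffices to prove Theorems \ref{th2} and
\ref{th3} for $W+D$. From now on $s_l$ denotes the eigenvalues of this matrix.

Let $\mathcal J=\{j\in\mathbb Z:-\pi/2<\alpha_{k+j}\le\pi/2\}$. This is an interval of $n$
integers with endpoints $\pm n/2+O(\sqrt n)$. Let $F$ be the unitary matrix with columns
$u_{k+j}$, $j\in\mathcal J$, and put
$$K=\frac{b\sqrt n}{\pi}\,F^*(D^{-1}-t_n)F=\diag(K_j),\qquad
K_j=\frac n\pi(\tan\alpha_{k+j}-\tan\alpha_k).$$
For fixed $j$ we have $K_j\to j$. Writing $\mathcal J_L=\mathcal J\cap[-L,L]$, we also have
\begin{equation}\label{K}
K_0=0,\qquad \frac{K_j}{j}\ge1\quad(j\ne0),\qquad
\Bigl|\sum_{j\in\mathcal J_L\setminus\{0\}}\frac1{K_j}\Bigr|\le C_0n^{-1/2}\quad\text{for all }L .
\end{equation}
The second property follows from $\tan'\ge1$. For the third, use
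$$\frac1{K_j}=\frac\pi n\cos^2\alpha_k\cot\frac{j\pi}n-\frac\pi n\cos\alpha_k\sin\alpha_k .$$
The last term is $O(n^{-3/2})$. The first is odd in $j$, and only $O(\sqrt n)$ indices are
unpaired, each contributing $O(1/n)$. The possibly modified eigenvalue has $j>0$ and $K_j$
of order $n^{5/2}$, so it does not affect \eqref{K}.

For a Hermitian matrix $A$ whose index set contains $\mathcal J_L$, let $A_{\mathcal J_L}$
be the corresponding principal submatrix and define
$$\ind_L(A)=n_-(A_{\mathcal J_L})-\#\{j\in\mathcal J_L:j<0\},\qquad \ind=\ind_n .$$
These are nonincreasing functions of $A$. The next lemma is the counting form of the usual
equation for outliers, as in \cite{BGM,Hu}.

\begin{lemma}\label{count}
If $x>\|W\|$ and $G=(x-W)^{-1}$, then
$$\#\{l:s_l>x\}=k-1+\ind\Bigl(K-\frac{b\sqrt n}{\pi}F^*(G-t_n)F\Bigr).$$
\end{lemma}
\begin{proof}
The two Schur complements of
$\left(\begin{smallmatrix}x-W&1\\1&D^{-1}\end{smallmatrix}\right)$ give
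$n_-(D^{-1}-G)=n_-(D^{-1})+n_-(x-W-D)$. For $j\in\mathcal J$, we have $\theta_{k+j}<0$
exactly when $j\le-k$. Thus $n_-(D^{-1})=\#\{j\in\mathcal J:j<0\}-(k-1)$.
\end{proof}

\subsection{Some facts about walks}
A walk of length $r$ is a sequence $\omega=(\omega_0,\dots,\omega_r)$ in $\{1,\dots,n\}$.
Its weight is the ordered product
$w_\omega=w_{\omega_0\omega_1}\cdots w_{\omega_{r-1}\omega_r}$. Edges are unoriented and
may be loops. A \emph{path} is a walk with distinct vertices. Let $P_r(p,q)$ be the sum of
the weights of the paths of length $r$ from $p$ to $q$. Thus $P_0=1$, and we put
$P_{-1}=0$.

A walk is \emph{simple} if its graph is a tree, the edges of the path joining its two ends
are traversed once, and all other edges are traversed twice. That path is its \emph{spine}
$\sigma$. Since $w_{pq}w_{qp}=|w_{pq}|^2$ is real, removing leaves one at a time gives
\begin{equation}\label{spine}
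w_\omega=w_\sigma\prod_{e\in\omega\setminus\sigma}|w_e|^2 .
\end{equation}
Up to relabelling, a simple walk is determined by its successive distances from its
starting vertex. So the number of shapes of simple walks of length $r$ with a spine of
length $d$ equals $N(r,d)$, the number of nonnegative lattice paths from $0$ to $d$ with $r$
steps $\pm1$.

Let $U_r$ be the Chebyshev polynomials defined by $U_{-1}=0$, $U_0=1$ and
$U_{r+1}(x)=xU_r(x)-U_{r-1}(x)$. The recursion gives
\begin{equation}\label{cheb}
x^r=\sum_{d=0}^rN(r,d)U_d(x),
\end{equation}
and the absolute values of the coefficients of $U_r$ sum to at most $2^r$. Since
$U_r(z+1/z)=z^r+z^{r-2}+\dots+z^{-r}$, on $\Omega$ we have, for $0<y\le t'$,
\begin{equation}\label{series}
\|U_r(W)\|\le(r+1)\rho^r,\qquad (y+y^{-1}-W)^{-1}=\sum_{r\ge0}y^{r+1}U_r(W).
\end{equation}
We write $X_r=\sqrt n\,F^*U_r(W)F$. The use of Chebyshev polynomials to remove backtracking
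from walks is standard; see \cite{FS}.

\subsection{Some auxiliary lemmas}
The first lemma controls all degrees.

\begin{lemma}\label{apriori}
For all $r\ge1$ and $j,l\in\mathcal J$, we have
$\bigl(\E1_\Omega|(X_r)_{jl}|^2\bigr)^{1/2}\le Cr^3\rho^r$.
\end{lemma}
\begin{proof}
Let $u,u'$ be columns of $F$, and put $\mathcal E_r=WP_r-P_{r+1}-P_{r-1}$. In
$$(WP_ru')(p)=\sum_{\text{paths }\omega}w_{p\omega_0}w_\omega u'(\omega_r),$$
the paths avoiding $p$ give $(P_{r+1}u')(p)$. The paths with $\omega_1=p$ give
$\sum_\sigma\sum_{q\notin\sigma}|w_{pq}|^2w_\sigma u'(\sigma_{r-1})$, where $\sigma$ runs
over the paths of length $r-1$ starting at $p$. Hence $(\mathcal E_ru')(p)$ is
$-\frac rn(P_{r-1}u')(p)$ plus the sum of three families of terms:
\begin{enumerate}
\item $w_{pp}w_\omega u'(\omega_r)$, with $\omega_0=p$;
\item $(|w_{pq}|^2-\frac1n)\,w_\sigma u'(\sigma_{r-1})$, with $\sigma_0=p$ and $q\notin\sigma$;
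\item $w_{p\omega_0}w_\omega u'(\omega_r)$, with $p\in\{\omega_2,\dots,\omega_r\}$.
\end{enumerate}
Each term is a product of independent centered factors attached to distinct edges. Two terms
with different edge sets are therefore orthogonal. Within a family an edge set occurs at
most twice: in (2) one chooses which edge at $p$ is $\{p,q\}$, and in (3) one chooses the
direction of the cycle through $p$. Each family has at most $(r+1)n^r$ terms, each of second
moment at most $Cn^{-r-2}$ by \eqref{mom}. The same orthogonality gives
$\E\|P_{r-1}u'\|^2\le1$, and $\E|u^*P_ru'|^2\le2/n$ for $r\ge1$. It follows that
$$\E\|\mathcal E_ru'\|^2\le C(r+1)^2/n\qquad(r\ge0).$$
Comparing the recursions for $U_r(W)$ and $P_r$, we get
$U_r(W)=P_r+\sum_{d=0}^{r-1}U_{r-1-d}(W)\mathcal E_d$. The lemma now follows from the norm
bound in \eqref{series}.
\end{proof}

Degrees up to $R=\lceil\sqrt{\log n}\,\rceil$ are treated by counting. A fixed number of
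walks of length at most $R$ have at most $R^{CR}=n^{o(1)}$ patterns of coincidence among
their vertices. Suppose that their union has $\mathsf v$ vertices and $\mathsf e$ distinct
edges, each traversed at least twice in total. By \eqref{mom}, the expected product of the
norms of their weights is at most
\begin{equation}\label{weight}
C^{\mathsf e}\,n^{-\mathsf e-\mathsf e_3/2-\mathsf e_4}.
\end{equation}
Here $\mathsf e_3$ and $\mathsf e_4$ count the non-loop edges traversed exactly three times
and at least four times. If the union is connected, then $\mathsf v\le\mathsf e+1$, with
equality only for trees.

Let $\Lambda=\diag(1+|j|)$. For a matrix $A$ whose rows and columns are indexed by subsets
of $\mathcal J$, define
$$\|A\|_*=\|\Lambda^{-1/2}A\Lambda^{-1/2}\|.$$

\begin{lemma}\label{mean}
We have $\bigl\|\sum_{r=1}^Rt_n^{r-1}\E X_r\bigr\|_*\le n^{-1/4+o(1)}$.
\end{lemma}
\begin{proof}
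Let $r\le R$. A walk with an edge traversed only once has mean weight zero. A pattern of
closed walks from $p$ has at most $n^{\mathsf v-1}$ labellings, and on a tree all its
multiplicities are even. By \eqref{weight},
$\E(W^r)_{pp}=N(r,0)+O(n^{-1+o(1)})$.

For $p\ne q$, a pattern of walks from $p$ to $q$ has at most $n^{\mathsf v-2}$ labellings.
On a tree, the edges between $p$ and $q$ have odd multiplicity. So the contribution is
$O(n^{-2+o(1)})$ unless the graph is a tree in which $\{p,q\}$ is traversed three times and
every other edge twice. Such a walk has weight $w_{pq}|w_{pq}|^2$ times the product of
$|w_e|^2$ over the other edges.

Let $T$ have entries $\E(w_{pq}|w_{pq}|^2)$ off the diagonal and zeros on it. Inverting
\eqref{cheb}, we obtain for $1\le r\le R$
$$\|\E U_r(W)-c_rT\|\le n^{-1+o(1)},\qquad c_r\in\mathbb R,\quad|c_r|\le n^{o(1)},\quad c_1=0 .$$
The entries of $T$ are $O(n^{-3/2})$ and are constant on each side of the diagonal. Summing
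geometric series gives, for $j\in\mathcal J$,
$$\sqrt n\,\|Tu_{k+j}\|\le\frac C{n|\sin\alpha_{k+j}|}\le\frac C{1+|k+j|}.$$
Therefore
$\|\sqrt nF^*TF\|_*^2\le C\sum_j(1+|j|)^{-1}(1+|k+j|)^{-2}\le C/k$. Since $c_1=0$, this
matrix appears with a factor $t_n$, and $t_nk^{-1/2}\le C\sqrt{k/n}\le Cn^{-1/4}$.
\end{proof}

By a \emph{coordinate} we mean a real-linear functional $f$ such that $f(A)$ is one of the
four real coordinates of a given entry of $\sqrt nF^*AF$.

\begin{lemma}\label{cum}
Uniformly in the coordinates and in the degrees, taken between $1$ and $R$,
$$\Cov\bigl(f(U_r(W)),f'(U_{r'}(W))\bigr)=\delta_{rr'}\E f(P_r)f'(P_r)+O(n^{-1/2+o(1)}).$$
Joint cumulants of the variables $f(U_r(W))$ of any fixed order $\nu\ge3$ are
$O(n^{-1/2+o(1)})$.
\end{lemma}
\begin{proof}
We have $f(W^r)=\sum_\omega f_\omega(w_\omega)$. Here $f_\omega$ is real-linear, depends
only on the ends of $\omega$, and has norm at most $n^{-1/2}$. Expand a cumulant of order
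$\nu\ge2$ of such variables over $\nu$-tuples of walks. A tuple contributes zero if some
edge is traversed only once in total, or if the walks split into two groups with no common
edge. Otherwise the union is connected. By Lyapunov's inequality on each edge, every
product of moments in the cumulant is bounded by $n^{-\nu/2}$ times \eqref{weight}. So a
pattern contributes at most
$$n^{-\nu/2+\mathsf v-\mathsf e-\mathsf e_3/2-\mathsf e_4+o(1)}.$$
This proves the assertion for $\nu\ge3$.

For $\nu=2$, up to the stated error, only trees with all total multiplicities equal to two
remain. A walk on a tree traverses an edge an odd number of times exactly when that edge
separates its ends. So both walks are simple, their spines agree up to direction and have
length $d\ge1$, and their other edges are disjoint. For given spines the number of such
pairs is $N(r,d)N(r',d)\,n^{(r+r')/2-d}(1+O(R^2/n))$. By \eqref{spine},
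$$\Cov\bigl(f(W^r),f'(W^{r'})\bigr)=\sum_{d\ge1}N(r,d)N(r',d)\,\E f(P_d)f'(P_d)+O(n^{-1/2+o(1)}).$$
Inverting \eqref{cheb} in both variables finishes the proof.
\end{proof}

Define
$$Z=\sum_{r=1}^Rt_n^{r-1}(X_r-\E X_r).$$
The entries $P_r(p,q)$, with $r\ge1$ and $p<q$, are centered and mutually uncorrelated. Let
$Y$ be a Hermitian matrix with zero diagonal and independent centered Gaussian entries
above it, where $Y_{pq}$ has the same $4\times4$ covariance as
$\sqrt n\sum_{r=1}^Rt_n^{r-1}P_r(p,q)$. Then $\E|Y_{pq}|^2$ is the same for all $p\ne q$.
It is at most $(1-t'^2)^{-1}$ and tends to $(1-t^2)^{-1}$. Put $Z^G=F^*YF$. By Lemma
\ref{cum},
\begin{equation}\label{match}
\begin{gathered}
\text{mixed moments of any fixed order of the real coordinates of the entries}\\
\text{of $Z$ and of $Z^G$ differ by $O(n^{-1/2+o(1)})$, uniformly in the entries.}
\end{gathered}
\end{equation}

\begin{lemma}\label{fourth}
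There are a constant $C_0$ and numbers $v=v_n\in[0,C_0]$ such that, for every deterministic
real diagonal matrix $B$ and all $j,l\in\mathcal J$,
\begin{equation}\label{Z}
\E\bigl|(ZBZ)_{jl}-v\,\delta_{jl}\tr B\bigr|^2\le C_0\tr B^2+C_0n^{-1/3}(\tr|B|)^2 .
\end{equation}
For $Z^G$ the same holds without the last term, with a constant depending only on $t'$.
\end{lemma}
\begin{proof}
Let $u=u_{k+j}$, $u'=u_{k+l}$ and $B'=FBF^*$. Then $(Z^GBZ^G)_{jl}=(Yu)^*B'(Yu')$. The maps
$Y\mapsto Yu$ and $Y\mapsto Yu'$ are contractions from the Hilbert--Schmidt norm. So the
Gaussian vector $(Yu,Yu')\in\mathbb R^{8n}$ has a covariance matrix of bounded norm. The
variance of each real coordinate of the quadratic form is then at most
$C\|B'\|_\HS^2=C\tr B^2$. Its mean is
$$\sum_{p\ne q}\overline{u(p)}\,\E(Y_{pq}B'_{qq}Y_{qp})\,u'(p)
+\sum_{p\ne q}\overline{u(p)}\,\E(Y_{pq}B'_{qp}Y_{pq})\,u'(q).$$
Since $B'_{qq}=\tr B/n$, the first sum is $v\,\delta_{jl}\tr B$ with
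$v=\frac{n-1}n\E|Y_{12}|^2$. The second has norm at most
$\frac Cn\sum|B'_{qp}|\le C\|B\|_\HS$. This proves the claim for $Z^G$.

The left side of \eqref{Z} is a combination of moments of order at most four, with
coefficients of total absolute value at most $C(\tr|B|)^2$. So \eqref{Z} follows from
\eqref{match}.
\end{proof}

\begin{lemma}\label{limit}
If $t>0$, then $Z$ and $Z^G$ converge in finite-dimensional distributions to a Gaussian
array $g$ as described in \eqref{g}.
\end{lemma}
\begin{proof}
By \eqref{match}, it suffices to find the limiting covariance of $Z^G$. Fix $r$. The
covariance of the weight of a path depends only on which of its steps go up and which go
down. So, for $p<q$, the covariance of $\sqrt nP_r(p,q)$ is a Riemann sum over the $r-1$
inner vertices. Uniformly in $p<q$, it is within $o(1)$ of a polynomial in $(p/n,q/n)$.
Taking expectations from the last edge to the first, we find in particular
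$$n\,\E\bigl(P_r(p,q)\,i\,\overline{P_r(p,q)}\bigr)=\Phi_r(p/n,q/n)\,i+o(1).$$
The series in $r$ is dominated by a geometric series. Hence, for $p<q$, the covariance of
$Y_{pq}$ is uniformly within $o(1)$ of a continuous function of $(p/n,q/n)$ on the closed
triangle. Since $\langle i,zi\bar z\rangle=|z^+|^2-|z^-|^2$, we get
$$\E|Y^\pm_{pq}|^2=h_\pm(p/n,q/n)+o(1).$$

Put $A_{pq}=e^{2i(p-q)\alpha_k}Y^+_{pq}$ and $A'_{pq}=e^{2i(p+q)\alpha_k}Y^-_{pq}$. Then
$A_{qp}=\overline{A_{pq}}$, $A'_{qp}=-A'_{pq}$, and
$$Z^G_{jl}=\frac1n\sum_{p\ne q}e^{2\pi i(pj-ql)/n}A_{pq}
+\frac1n\sum_{p\ne q}e^{2\pi i(pj+ql)/n}A'_{pq}\,\jj .$$
The moments $\E A_{pq}^2$, $\E(A'_{pq})^2$, $\E A_{pq}A'_{pq}$ and
$\E A_{pq}\overline{A'_{pq}}$ carry the phases
$$e^{4i(p-q)\alpha_k},\qquad e^{4i(p+q)\alpha_k},\qquad e^{4ip\alpha_k},\qquad e^{-4iq\alpha_k}.$$
We have $n\sin2\alpha_k\to\infty$. So the average over $p<q$ of one of these phases times a
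continuous function of $(p/n,q/n)$ tends to zero. This follows from summation by parts for
smooth functions, and then from uniform approximation. Only $\E|A_{pq}|^2$ and
$\E|A'_{pq}|^2$ contribute to the limit. Their Riemann sums give \eqref{g}, and the two
parts of $g$ are uncorrelated.
\end{proof}

\section{Reduction to a finite window}

The distant coordinates cannot be removed by a norm bound alone. The Schur complement
contains the sums $\sum_l|Z_{jl}|^2/K_l$, whose terms have absolute values adding up to
order $\log n$. We must use the cancellation between $l$ and $-l$. We do so by taking Schur
complements along the scales $L,L^2,L^4,\dots$, in the spirit of the iterated Feshbach map
of \cite{BFS}. The lemma below uses nothing from Section 3 except notation.

\begin{lemma}\label{window}
Let $\mathcal J\ni0$ be an interval of $n$ integers. Let $K$ be a deterministic real
diagonal matrix satisfying \eqref{K}, and let $Z$ be a random Hermitian matrix satisfying
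\eqref{Z} with $0\le v\le C_0$. There are $C$ and $L_0$, depending only on $C_0$, with the
following property. For $L_0\le L\le n$ and $\eta=3/\log L$, with probability at least
$1-C/\log L$,
\begin{multline}\label{sandwich}
\ind_L\bigl(K-\kappa(Z+\zeta-\eta)\bigr)\le\ind\bigl(K-\kappa(Z+\Delta+\zeta)\bigr)\\
\le\ind_L\bigl(K-\kappa(Z+\zeta+\eta)\bigr)
\end{multline}
holds simultaneously for all $0<\kappa\le C_0$, all real $\zeta$ with $|\zeta|\le\log L$,
and all Hermitian $\Delta$ with $\|\Delta\|_*\le(\log n)^{-9}$.
\end{lemma}

\begin{proof}
We proceed in four steps.

\emph{Step 1: one Schur complement.} For $2\le M\le M'$, put $I=\mathcal J_M$ and
$S=\mathcal J_{M'}\setminus I$. Let $V$ be Hermitian with $\kappa\|V_{SS}\|_*\le1/4$. On $S$
we have $|K_j|\ge(1+|j|)/2$. So $K_S-\kappa V_{SS}$ is invertible, has the same inertia as
$K_S$, and satisfies $\|\Lambda^{1/2}(K_S-\kappa V_{SS})^{-1}\Lambda^{1/2}\|\le4$. Hence
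\begin{equation}\label{schur}
\begin{gathered}
\ind_{M'}(K-\kappa V)=\ind_M(K_I-\kappa\Sigma(V)),\\
\Sigma(V)=V_{II}+\kappa V_{IS}(K_S-\kappa V_{SS})^{-1}V_{SI}.
\end{gathered}
\end{equation}
The resolvent identity gives
\begin{equation}\label{s1}
\|\Sigma(V)-V_{II}\|_*\le\kappa\|V_{IS}K_S^{-1}V_{SI}\|_*+8\kappa^2\|V_{IS}\|_*^2\|V_{SS}\|_* .
\end{equation}
If $V+\Delta$ satisfies the same hypothesis as $V$ and $\|\Delta\|_*\le1$, it also gives
\begin{equation}\label{s2}
\|\Sigma(V+\Delta)-\Sigma(V)\|_*\le C(1+\|V_{IS}\|_*)^2\|\Delta\|_* .
\end{equation}

Next we estimate the blocks of $Z$. Taking for $B$ a diagonal matrix unit in \eqref{Z}
shows that $\E|Z_{jl}|^2\le C$. Bounding the operator norm by the Hilbert--Schmidt norm, we
get
\begin{equation}\label{e1}
\E\|Z_{IS}\|_*^2\le C\log^2M' .
\end{equation}
Now apply \eqref{Z} to $B=\Lambda_S^{-1}$ and to $B=K_S^{-1}$, extended by zero. In both
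cases $\tr B^2\le C/M$ and $\tr|B|\le C\log M'$. In the second case
$|\tr B|\le2C_0n^{-1/2}$ by \eqref{K}. We use
$\|Z_{SS}\|_*^4=\|Z_{SS}\Lambda_S^{-1}Z_{SS}\|_*^2$ and
$\sum_{j\in S}(1+|j|)^{-2}\le C/M$. Hilbert--Schmidt norms then give
\begin{equation}\label{e2}
\E\|Z_{SS}\|_*^4+\E\|Z_{IS}K_S^{-1}Z_{SI}\|_*^2\le\frac{C\log^2M'}M+\frac{C\log^4M'}{n^{1/3}} .
\end{equation}

In Steps 2 and 3 we take $L_0\le L\le n$, $\ell=\log L$ and $V=Z+\zeta$ with
$|\zeta|\le2\ell$. Note that $V_{IS}=Z_{IS}$ and
$\|V_{SS}\|_*\le\|Z_{SS}\|_*+2\ell/M$. The events below depend only on $Z$.

\emph{Step 2: a small weighted error acts like a small shift.} We claim that, with
probability at least $1-C/\ell$, every Hermitian $\Delta$ on $\mathcal J_L$ with
$\|\Delta\|_*\le\ell^{-9}$ satisfies
\begin{equation}\label{absorb}
\ind_L\bigl(K-\kappa(V-\ell^{-1})\bigr)\le\ind_L\bigl(K-\kappa(V+\Delta)\bigr)
\le\ind_L\bigl(K-\kappa(V+\ell^{-1})\bigr).
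\end{equation}
Take $M=\ell^4$ and $M'=L$. By \eqref{e1}, \eqref{e2} and Markov's inequality, with the
stated probability $\|Z_{IS}\|_*^2\le\ell^3$ and $\|Z_{SS}\|_*\le\ell^{-1/4}$. For large
$L_0$, Step 1 applies to $V$ and to $V+\Delta$. By \eqref{s2}, in the unweighted norm,
$$\|\Sigma(V+\Delta)-\Sigma(V)\|\le C(1+\ell^4)\,\ell^3\,\ell^{-9}\le\ell^{-1}.$$
Let $\Pi$ be the coordinate projection onto $I$. Then
$\Sigma(V)\pm\ell^{-1}=\Sigma(V\pm\ell^{-1}\Pi)$. By \eqref{schur}, the middle term of
\eqref{absorb} lies between the two numbers $\ind_L(K-\kappa(V\pm\ell^{-1}\Pi))$. Since
$0\le\Pi\le1$, the claim follows.

\emph{Step 3: from $L^2$ to $L$.} Take $M=L$ and $M'=L^2$. The right side of \eqref{e2} is
now at most $C\ell^4L^{-1/3}$. So, with probability at least $1-C/\ell$,
$$\|Z_{IS}\|_*^2\le\ell^3,\qquad\|Z_{SS}\|_*\le\ell^{-13},\qquad
\|Z_{IS}K_S^{-1}Z_{SI}\|_*\le\ell^{-10}.$$
By \eqref{s1}, $\|\Sigma(V)-V_{II}\|_*\le\ell^{-9}$ for large $L_0$. Combining
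\eqref{schur} with Step 2, we obtain, with probability at least $1-C/\ell$,
\begin{equation}\label{onestep}
\ind_L\bigl(K-\kappa(V-\ell^{-1})\bigr)\le\ind_{L^2}(K-\kappa V)
\le\ind_L\bigl(K-\kappa(V+\ell^{-1})\bigr).
\end{equation}

\emph{Step 4: iteration.} Remove $\Delta$ by using \eqref{absorb} at the scale $n$. Then use
\eqref{onestep} at the scales $L^{2^p}\le n$, $p\ge0$, in decreasing order. The square of
the largest of these scales exceeds $n$, so the iteration starts from all of $\mathcal J$.
The accumulated shift is at most
$$\frac1{\log n}+\sum_{p\ge0}\frac{2^{-p}}{\log L}\le\eta .$$
In particular, the shifted $\zeta$ stays in the range allowed at each scale. The exceptional
probabilities add up to at most $C/\log L$ in the same way.
\end{proof}

\section{Proofs of the main theorems}

\subsection{The proof of Theorem \ref{th1}}
Fix $t'<1$ and let $0<t<t'$. Apply Lemma \ref{limit} with
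$k=\lceil bt\sqrt n/\pi\rceil$, and pass to the limit in the Gaussian part of Lemma
\ref{fourth}. This shows that the restriction of $g$ to any finite interval satisfies
\eqref{Z}, with a constant depending only on $t'$.

For integers $L_0\le L\le L'$, apply Lemma \ref{window} with $\mathcal J=[-L',L']$,
$K_j=j$, $Z=g$ and $\Delta=0$. For $|j|\le L$, the inequality
$\ind_L(K-\kappa(g+\zeta))\ge j+1$ means $\lambda_j^{(L)}/\kappa<\zeta$. So \eqref{sandwich}
shows that $\lambda_j^{(L)}/\kappa$ and $\lambda_j^{(L')}/\kappa$ differ by at most $\eta$
after both are projected onto $[-\log L,\log L]$. Hence
\begin{equation}\label{cauchy}
{\rm P}\Bigl(\bigl|\arctan(\lambda_j^{(L')}/\kappa)-\arctan(\lambda_j^{(L)}/\kappa)\bigr|
>\frac5{\log L}\Bigr)\le\frac C{\log L},
\end{equation}
uniformly in $L'\ge L$ and $t<t'$. Thus $\lambda_j^{(L)}$ converges in probability to some
$\lambda_j\in[-\infty,\infty]$.

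By \eqref{g}, the arrays $-g$ and $(\jj\,g_{-j,-l}\,\jj^{-1})$ have the same law as $g$.
So $\lambda_0^{(L)}$ is symmetric. It is also a $\kappa$-Lipschitz function of
$(g_{jl})_{|j|,|l|\le L}$ in the Hilbert--Schmidt norm. In this norm the covariance
operators of $Y$ and $Z^G$ are bounded in terms of $t'$, and so are those of all the finite
sections of $g$. The Gaussian Poincar\'e inequality gives
$\E(\lambda_0^{(L)})^2\le C\kappa^2$. By Fatou's lemma, $\lambda_0$ is finite and has finite
variance, and it is symmetric.

The proof of \eqref{cauchy} also applies to $\mathcal J=[-L'+1,L'+1]$, with the eigenvalues
labelled increasingly by $\mathcal J$. So the eigenvalue labelled $j$ again tends to
$\lambda_j$. Since $(g_{j+1,l+1})$ has the law of $g$, this eigenvalue has the law of
$1+\lambda_{j-1}^{(L')}$. Therefore $\lambda_j$ has the law of $1+\lambda_{j-1}$.

Finally let $t\downarrow0$ with $L$ fixed. First-order perturbation of the simple eigenvalue
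$0$ gives $\lambda_0^{(L)}/\kappa+g_{00}\to0$ in probability. The variance of $g_{00}$ is
$\widehat h_+(0,0)$, which tends to $\frac12(1+\langle i,\Phi i\rangle)=\E|\xi^+|^2$. The
uniformity in \eqref{cauchy} gives the last assertion. \qed

\subsection{The proof of Theorem \ref{th2}}
We return to the setting of Section 3, and for the moment allow $0\le t<1$. Fix
$c\in\mathbb R$, and put $x=\gamma_k+c/\sqrt n$ and $y=m(x)$. Then $y\to t$. From
$x=y+1/y$ and $\gamma_k=t_n+1/t_n$ we get
$$y-t_n=-\frac c{\sqrt n}\,\frac{yt_n}{1-yt_n}.$$
Consequently $y/t_n\to1$, and
$$\kappa_n:=\frac{by^2}\pi\to\frac{bt^2}{\pi},\qquad
\zeta_n:=\frac{\sqrt n(y-t_n)}{y^2}\to-\frac c{1-t^2}.$$
For large $n$ we have $y\le t'$ and $x>\rho+1/\rho$. On $\Omega$, Lemma \ref{count} and
\eqref{series} give
\begin{equation}\label{iff}
\sqrt n(s_{k+j}-\gamma_k)>c\quad\Longleftrightarrow\quad
\ind\bigl(K-\kappa_n(Z+\Delta+\zeta_n)\bigr)\ge j+1,
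\end{equation}
where
$$\Delta=\sum_{r=1}^R(y^{r-1}-t_n^{r-1})X_r+\sum_{r>R}y^{r-1}X_r+\sum_{r=1}^Rt_n^{r-1}\E X_r .$$
We have $t'\rho<1$ and $y-t_n=O(n^{-1/2})$. By Lemma \ref{apriori}, each entry of the first
two sums has $L^2$ norm on $\Omega$ at most $Ce^{-\delta R}$, for some $\delta>0$. So the
$\|\cdot\|_*$ norms of these sums have $L^2$ norm on $\Omega$ at most
$Ce^{-\delta R}\log n$. The third sum is covered by Lemma \ref{mean}. It follows that
$\|\Delta\|_*\le(\log n)^{-9}$ with probability tending to one.

Fix a large integer $L$. Let $\tilde\lambda_{-L}\le\dots\le\tilde\lambda_L$ be the
eigenvalues of $(K-\kappa_nZ)_{\mathcal J_L}$. By \eqref{K} and Lemma \ref{fourth}, Lemma
\ref{window} applies. Together with \eqref{iff} it shows that, with probability at least
$1-C/\log L-o(1)$,
\begin{equation}\label{final}
\frac{\tilde\lambda_j}{\kappa_n}<\zeta_n-\eta\quad\Longrightarrow\quad
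\sqrt n(s_{k+j}-\gamma_k)>c\quad\Longrightarrow\quad
\frac{\tilde\lambda_j}{\kappa_n}<\zeta_n+\eta .
\end{equation}

Now let $t>0$. Take finitely many indices $j$ and a level $c_j$ for each. The matrices $K$
and $Z$ do not depend on the level. By Lemma \ref{limit} and $K_j\to j$, the corresponding
variables $\tilde\lambda_j/\kappa_n$ converge jointly in law to $\lambda_j^{(L)}/\kappa$.
So the lower and upper limits of
${\rm P}\bigl(\sqrt n(s_{k+j}-\gamma_k)>c_j\text{ for all these }j\bigr)$ lie between the two
numbers
$${\rm P}\Bigl(\frac{\lambda_j^{(L)}}\kappa<-\frac{c_j}{1-t^2}\pm2\eta\ \text{ for all these }j\Bigr)
\pm\frac C{\log L}.$$
Let $L\to\infty$ and use Theorem \ref{th1}. At every continuity point, both numbers tend to
${\rm P}\bigl(-(1-t^2)\lambda_j/\kappa>c_j\text{ for all these }j\bigr)$. \qed

\subsection{The proof of Theorem \ref{th3}}
Let $1\le k=o(\sqrt n)$, so that $t=0$. Then $\kappa_n\to0$ and $\zeta_n\to-c$. For fixed
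$L$, the matrix $Z_{\mathcal J_L}$ is bounded in probability, $K_0=0$, and $|K_j|\ge1$ for
$j\ne0$. First-order perturbation gives $\tilde\lambda_0/\kappa_n+Z_{00}\to0$ in
probability. Use \eqref{final} with $j=0$, and let $L\to\infty$ after $n\to\infty$. For
every $c$ and every $\varepsilon>0$ we find that, with probability tending to one,
$$Z_{00}>c+\varepsilon\quad\Longrightarrow\quad\sqrt n(s_k-\gamma_k)>c
\quad\Longrightarrow\quad Z_{00}>c-\varepsilon .$$
Since $Z_{00}$ is tight, a finite grid of values of $c$ shows that
$\sqrt n(s_k-\gamma_k)-Z_{00}\to0$ in probability.

By Lemma \ref{cum}, the terms of $Z_{00}$ with $r\ge2$ have total variance
$O(t_n^2)+o(1)$. The diagonal of $W$ contributes variance $O(1/n)$ to the term $r=1$.
Therefore $\sqrt n(s_k-\gamma_k)-\chi_k\to0$ in probability, where
$$\chi_k=\frac2{\sqrt n}\sum_{p<q}\re\bigl(e^{2i(p-q)\alpha_k}w^+_{pq}\bigr).$$
This holds for every sequence $k=o(\sqrt n)$, and so jointly for finitely many of them. The
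sums $\chi_k$ satisfy Lyapunov's condition by \eqref{mom}. Up to $o(1)$, $\Cov(\chi_k,\chi_l)$
equals
$$\frac2{n^2}\sum_{p<q}\re\Bigl(\E|\xi^+|^2\,e^{2i(p-q)(\alpha_k-\alpha_l)}
+\E(\xi^+)^2\,e^{2i(p-q)(\alpha_k+\alpha_l)}\Bigr).$$
When $k-l$ is fixed, the first part tends to
$2\E|\xi^+|^2\int_0^1(1-x)\cos(2\pi(k-l)x)\,dx=\delta_{kl}\E|\xi^+|^2$. The second part is
$O(1/(k+l))$ by geometric summation, which proves (1). For fixed $k$ and $l$ it is a
Riemann sum for the integral in (2). \qed

\subsection{The proofs of the corollaries}
By Theorem \ref{th1} and monotonicity, $\lambda_j\to\pm\infty$ almost surely as
$j\to\pm\infty$. So the finite-dimensional limits of the ordered points in Theorems
\ref{th1} and \ref{th2} also give convergence of the associated point processes.

For Corollary \ref{c1}, take $t=m(x)$ and $k=\lceil bt\sqrt n/\pi\rceil$. Then
$1/\theta_k=t+O(n^{-1/2})$, and hence $\gamma_k=x+O(n^{-1/2})$. By Theorem \ref{th2},
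$$\lim_{j\to\infty}\liminf_{n\to\infty}{\rm P}(s_{k+j}<x<s_{k-j})=1,$$
which is the first assertion. Now suppose that $\liminf k/\sqrt n\ge b/\pi$ and $k=o(n)$.
Since $m(x)<1$, the first assertion gives ${\rm P}(s_k>x)\to0$ for every $x>2$. Given
$\varepsilon>0$, the number $k'$ of eigenvalues of $\E Q_n$ below $-\varepsilon$ is
$O(\sqrt n)$. By Weyl's inequality, $s_k+\varepsilon$ is at least the $(k+k')$-th largest
eigenvalue of $Q_n-\E Q_n$. That eigenvalue tends to $2$ in probability, because
$k+k'=o(n)$, the norm of $Q_n-\E Q_n$ tends to $2$, and its empirical spectral distribution
tends to the semicircle law on $[-2,2]$ \cite[Theorem 1.1]{YBH0}.

For Corollary \ref{c2}, suppose first that $\xi$ is complex. Then $\Phi i=\Phi^Ti=i$, so
$h_-=0$ and $h_+=(1-t^2)^{-1}$. Thus $-\kappa g$ is a Gaussian unitary array whose entries
have variance $\tau$. In the isotropic case $\Phi=0$, so $h_+=h_-=\frac12(1-t^2)^{-1}$. Then
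$-\kappa g$ is a Gaussian symplectic array with off-diagonal variance $\tau$ and diagonal
variance $\tau/2$. In both cases $(\lambda_j^{(L)})$ has the law of Dyson's Brownian motion
from $\{-L,\dots,L\}$ at time $2\tau/\beta$ \cite{Dy}.

For $\beta=2$, Johansson \cite[Theorem 2.5]{Jo} proved that the correlation kernel of this
finite determinantal process converges to \eqref{kernel} as $L\to\infty$, uniformly on
compact sets. His parameter $d$ is our $2\pi\tau$. This identifies the process
$(\lambda_j)$. The term $\nu=0$ of \eqref{kernel} is the sine kernel, and the other terms
add up to $O(1/\tau)$ as $\tau\to\infty$. Since $\tau\to\infty$ as $t\uparrow1$, the proof
is complete. \qed

\end{document}
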